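# A gap in the convergence rates of Moreau-Yosida-based path-following for state constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which orders of convergence the Moreau-Yosida path can have for distributed control of the Poisson equation with a pointwise upper bound on the state. The data are smooth, the dimension is $d\le3$, and the multiplier is nonzero. Nothing is assumed about the active set. Only two situations occur. In the first, which is confined to a meagre set of targets, the multiplier is an explicit function, and optimal value, control and constraint violation converge like $\gamma^{-1}$. In the second, the multiplier has a singular part, the optimal control is not in $H^{3/2}$, and neither the error in the optimal value nor the constraint violation is $o(\gamma^{-3/4})$. The possible orders of the error in the optimal value are exactly $\{2/3,3/4,1\}$ for $d=1$ and $[1/2,3/4]\cup\{1\}$ for $d=2,3$. If the Laplacian of the slack vanishes almost everywhere with respect to the multiplier, this order is $1-(d-\delta)/4$, where $\delta$ is the correlation dimension of the multiplier.

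**Key words.** Moreau-Yosida regularization, pointwise state constraints, path-following, lower error bounds, regularity of multipliers

**AMS subject classifications.** 49M30, 49N60, 35R35

## 1. Introduction

Pointwise state constraints are often replaced by a quadratic penalty whose weight $\gamma$ is driven to infinity [12]. The order of convergence in $\gamma$ decides how penalty and discretization should be balanced [11], and it depends on the problem. Hintermüller, Schiela and Wollner [13] proved that the constraint violation is $O(\gamma^{-s})$ with $s=2/3$, $1/2-\varepsilon$, $1/4-\varepsilon$ in dimensions $1,2,3$. They obtained larger exponents under hypotheses on the regularized solutions, and their computations show $1/2$, $2/3$ and $3/4$. They conjectured that the active set, or the multiplier, governs the rate, and concluded that $s$ generically ranges between its worst-case value and $1$. Their estimates bound the error from above. They leave open which rates occur and how fast the path can be.

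We answer these questions for the model problem of [13],

$$
\min\ J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad-\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad y\le\psi. \tag{1.1}
$$

Here $\|\cdot\|$ is the $L^2(\Omega)$-norm. Throughout, $\Omega\subset\mathbb R^d$ is a smoothly bounded domain, $d\le3$, $\alpha>0$, $y_d\in C^2(\overline\Omega)$, and $\psi\in C^\infty(\overline\Omega)$ is strictly positive. The regularized problem drops the inequality and minimizes

$$
J(y,u)+\tfrac\gamma2\|\max(y-\psi,0)\|^2. \tag{1.2}
$$

Let $(y_*,u_*)$ and $(y_\gamma,u_\gamma)$ be the solutions and $V(\gamma)$ the optimal value of (1.2). We write

$$
E(\gamma)=J(y_*,u_*)-V(\gamma),\qquad y_\gamma^+=\max(y_\gamma-\psi,0),\qquad m_\gamma=\gamma y_\gamma^+ .
$$

The multiplier of (1.1) is a measure $m\ge0$. We assume $m\neq0$, since otherwise the path is constant. The *order* of a function $F(\gamma)$ is the supremum of all $s$ with $F=O(\gamma^{-s})$. We denote the orders of $E$, $\|y_\gamma^+\|_\infty$ and $\|u_\gamma-u_*\|$ by $s_V$, $s_\infty$ and $s_u$.

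Our main result, Theorem 2.8, is that there is a gap. Either $m$ is an explicit function and all three orders equal $1$, or $m$ has a singular part and

$$
\tfrac12\le s_\infty\le s_V\le\tfrac34,\qquad \tfrac14\le s_u\le\tfrac12 .
$$

The first case is exceptional. It never occurs if $\psi$ is constant and $y_d>\psi$, as in the experiments of [13]. In the second case we estimate $s_V$ from the limit solution alone, and determine it when $\Delta(\psi-y_*)=0$ holds $m$-almost everywhere (Theorem 2.9). Finally, for $d=2,3$ every value in $[1/2,3/4]$ is attained by $s_V$, with smooth data and one fixed active set (Theorem 3.2). So the active set by itself does not determine the rate.

We use the known regularity theory of (1.1), due to Frehse [9, 10], Caffarelli and Friedman [5], and Casas, Mateos and Vexler [7]. The bound $s_\infty\ge1/2$ follows quickly from a device of Dunninger [8]. The new difficulty lies in the opposite direction. For a smooth active set, Bergounioux and Kunisch [2] describe $m$ as a function plus a measure on the interface. No such description is available in general, and one has to exclude multipliers that are singular but spread over a set of dimension larger than $d-1$. Theorem 2.4 does this. It is related to the removability theorems of Král [14] and of Caffarelli and Salazar [6]. Those have pointwise hypotheses, whereas ours holds only on average with respect to $m$ and along one sequence of radii.

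A dilation of $\Omega$ reduces (1.1) to $\alpha=1$, which we assume from now on. On $Y=H^2(\Omega)\cap H_0^1(\Omega)$ let $a(y,\xi)=(\Delta y,\Delta\xi)+(y,\xi)$, with norm $\|\cdot\|_a$. The necessary and sufficient optimality conditions for (1.1) are

$$
a(y_*,\xi)+\int\xi\,dm=(y_d,\xi)\quad(\xi\in Y),\qquad y_*\le\psi,\qquad m\ge0,\qquad\int(\psi-y_*)\,dm=0. \tag{1.3}
$$

The state $y_\gamma$ satisfies the same equation with $m_\gamma$ in place of $m$. Constants $c>0$ may change from line to line. They depend on the data, but not on $\gamma$ or on the radius $r$, which is always small. We write $F\asymp G$ if $F\le cG$ and $G\le cF$.

## 2. Analysis of the convergence rates

We first study the sign of the Laplacian of the slack. Then we bound $E$ from both sides in terms of $m$. The third step shows that a multiplier which is slightly more regular than a surface measure must be a function. After describing these functions, we combine the results.

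### 2.1. The slack and its Laplacian

Put

$$
w=\psi-y_*\ge0,\qquad v=\Delta w=u_*+\Delta\psi,\qquad b=\Delta^2\psi+\psi-y_d,\qquad f=b-w .
$$

By (1.3),

$$
\Delta v=m+f,\qquad f\in L^\infty(\Omega). \tag{2.1}
$$

The active set $\mathcal A=\{w=0\}$ is compact in $\Omega$ and contains $K=\operatorname{supp}m$. We set $\varrho=\operatorname{dist}(\cdot,K)$. It is known that

$$
w\in H^3_{\rm loc}(\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega),\qquad u_*\in H_0^1(\Omega)\cap L^\infty(\Omega),\qquad m\in H^{-1}(\Omega);
$$

see [9, 10, 7] and the summary in [3, Section 1]. We define $v$ at every point as the limit of its averages. This representative is upper semicontinuous and quasi-continuous, and it is $C^1$ outside $K$. It satisfies

$$
\frac1{|\partial B_r|}\int_{\partial B_r(x)}v=v(x)+\int_0^r\frac{(m+f\,dx)(B_t(x))}{|\partial B_t|}\,dt. \tag{2.2}
$$

Fix a smooth radial mollifier $\phi$ that is positive exactly in $B_1$. Let $\chi\ge0$ be the radial function supported in $\overline B_1$ with $\Delta\chi=\phi-\delta_0$. Since $d\le3$, we have $\chi\in L^2$. With $\phi_r=r^{-d}\phi(\cdot/r)$, and $\chi_r$ defined likewise,

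$$
\xi*\phi_r-\xi=r^2\chi_r*\Delta\xi\qquad\text{for }\xi\in H^2. \tag{2.3}
$$

Part (i) of the next lemma is classical [5]. Part (ii) is a comparison of the type used for biharmonic equations in [15].

**Lemma 2.1.**

(i) *$v\ge0$ on $\mathcal A$.*

(ii) *$v\ge-c\sqrt w$ in $\Omega$.*

(iii) *If $x_j\notin K$, $v(x_j)\le0$ and $\varrho_j:=\varrho(x_j)\to0$, then $v(x_j)=o(\varrho_j)$ and $\sup_{B_{\varrho_j/2}(x_j)}|\nabla v|\to0$.*

*Proof.* (i) For $x\in\mathcal A$, (2.3) gives $\chi_r*v(x)\ge0$. Let $r\to0$.

(ii) Let $\varphi=v+C\sqrt{w+\varepsilon}$, where $C^2\ge2\|f\|_\infty$ and $C\sqrt\psi\ge|\Delta\psi|$. Then $\varphi^-=\max(-\varphi,0)$ belongs to $H_0^1(\Omega)$, and it vanishes on $K$ by (i). Moreover,

$$
\Delta\varphi\le m+f+\frac{Cv}{2\sqrt{w+\varepsilon}},
$$

and the last term is below $-C^2/2$ on $\{\varphi<0\}$. Testing with $\varphi^-$ gives $\|\nabla\varphi^-\|^2\le0$. Let $\varepsilon\to0$.

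(iii) The functions $w_j=\varrho_j^{-2}w(x_j+\varrho_j\,\cdot)$ have bounded Hessians, and each vanishes with its gradient at a point of $\partial B_1$. A subsequence therefore converges in $C^1(\overline B_1)$ to some $W\ge0$ that vanishes with its gradient at a point of $\partial B_1$.

Let $v_j=\Delta w_j$ and $\beta_j=\varrho_j\|w_j\|_{L^\infty(B_1)}^{1/2}+\varrho_j^2$. In $B_1$ we have $|\Delta v_j|\le c\beta_j$, and $v_j\ge-c\beta_j$ by (ii). Also $v_j(0)\le0$. Harnack's inequality and the interior gradient estimate give

$$
\|v_j\|_{C^1(B_t)}\le c(t)\beta_j\qquad(t<1).
$$

Hence $W$ is harmonic in $B_1$, and $W=0$ by Hopf's lemma. This shows $\beta_j=o(\varrho_j)$, and the last estimate with $t=1/2$ gives the claim. ∎

### 2.2. Estimates depending on the multiplier

By (1.3), the state $y_*+e$ has cost $J(y_*,u_*)+\frac12\|e\|_a^2-\int e\,dm$. Hence

$$
E(\gamma)=\max_{e\in Y}\Big\{\int e\,dm-\tfrac12\|e\|_a^2-\tfrac\gamma2\|(e-w)^+\|^2\Big\}. \tag{2.4}
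$$

The maximizer $e_\gamma=y_\gamma-y_*$ satisfies $\|e_\gamma\|_a\asymp\|u_\gamma-u_*\|$ and

$$
a(e_\gamma,\xi)=\int\xi\,dm-(m_\gamma,\xi)\qquad(\xi\in Y). \tag{2.5}
$$

The choice $\xi=e_\gamma$ shows that $E=\frac12\|e_\gamma\|_a^2+\frac1{2\gamma}\|m_\gamma\|^2+(m_\gamma,w)$. Since $e_\gamma\le y_\gamma^+$ on $K$, and $y_\gamma^+\le|e_\gamma|$ everywhere, we obtain

$$
\tfrac12\|e_\gamma\|_a^2+\tfrac1{2\gamma}\|m_\gamma\|^2\le E(\gamma)\le m(\Omega)\|y_\gamma^+\|_\infty\le c\|e_\gamma\|_a. \tag{2.6}
$$

The auxiliary function in the following proof is adapted from [8].

**Lemma 2.2.** $\|y_\gamma^+\|_\infty\le c\gamma^{-1/2}$.

*Proof.* Let $g\in H_0^1(\Omega)$ solve $-\Delta g=m_\gamma$, and write $\Delta(\psi-y_\gamma)=p-g$. Then $\Delta p=b-\psi+y_\gamma$ in $\Omega$ and $p=\Delta\psi$ on $\partial\Omega$. So $|p|\le c_0$ uniformly in $\gamma$, and

$$
\tfrac12\Delta\big(g^2+\gamma(y_\gamma^+)^2\big)\ge-gm_\gamma+m_\gamma(g-p)\ge c_0\Delta g .
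$$

The maximum principle gives $\gamma(y_\gamma^+)^2\le2c_0g-g^2\le c_0^2$. ∎

We measure the singularity of $m$ by

$$
N(r)=r^{-d}\int m(B_r(x))\,dm(x),\qquad I(r)=r^{-2}\int w*\phi_r\,dm .
$$

The *correlation dimension* of $m$ is $\delta=\sup\{\sigma:N(r)=O(r^{\sigma-d})\}$. It is an averaged form of the exponent in [13, Assumption 2.12], but it concerns only the limit multiplier.

The quantity $N(r)$ is comparable to $r^{-d}\sum_Qm(Q)^2$ for any grid of cubes $Q$ of size comparable to $r$. Therefore

$$
N(r)\ge c,\qquad N(t)\asymp N(r)\ \text{ for }r/2\le t\le r,\qquad\|m*\phi_r\|^2\asymp N(r).
$$

Since $v$ is bounded, (2.2) shows that $\int_0^rtN(t)\,dt$ is finite. Hence $r^2N(r)\le c\int_0^rtN(t)\,dt\le c$. From (2.2) and (2.3) we also get

$$
I(r)\le c\int v\,dm+c\int_0^rtN(t)\,dt. \tag{2.7}
$$

We call the contact *flat* if $\int v\,dm=0$, that is, if $v=0$ holds $m$-almost everywhere. Otherwise we call it *curved*.

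**Proposition 2.3.** *For small $r$ and large $\gamma$,*

$$
E(\gamma)\le c\big(r^2I(r)+(r^4+\gamma^{-1})N(r)\big), \tag{2.8}
$$
$$
E(\gamma)\ge c\,\gamma^{-1}N(\gamma^{-1/4}), \tag{2.9}
$$
$$
N(r)\le c\big(r^{-4}\|e_\gamma\|_a^2+\gamma E(\gamma)\big). \tag{2.10}
$$

*If the contact is curved, then also $E(\gamma)\ge c\gamma^{-2/3}$.*

*Proof.* Let $\nu=m*\phi_r$. By (2.3), for $e\in Y$,

$$
\int e\,dm=-r^2(\Delta e,\chi_r*m)+(e-w,\nu)+r^2I(r).
$$

Since $\chi*\chi$ is bounded, $\|\chi_r*m\|^2\le cN(r)$. Young's inequality and (2.4) now give (2.8).

Next let $\xi=\nu*\phi_r$. Then $\int\xi\,dm=\|\nu\|^2$, $\|\xi\|\le\|\nu\|$ and $\|\xi\|_a\le cr^{-2}\|\nu\|$. Inserting $\xi$ in (2.5) and using (2.6) gives (2.10). Inserting $e=\varepsilon r^4\xi$ in (2.4), with $r=\gamma^{-1/4}$ and a small fixed $\varepsilon$, gives (2.9).

For the last claim we use a truncation as in [4]. Test $\Delta\partial_iw=\partial_iv$ with a cutoff function times $\max(-t,\min(\partial_iw,t))$. On compact subsets of $\Omega$ this yields

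$$
\int_{\{|\nabla w|\le t\}}v^2\le ct .
$$

Since $0\le w\in W^{2,\infty}_{\rm loc}$, we have $|\nabla w|\le cr$ within distance $r$ of $\{w\le r^2\}$. Thus $\int_{\{w\le r^2\}}|v*\phi_r|^2\le cr$.

Take $r=\gamma^{-1/3}$ and $e=\varepsilon r^2\eta\,(v*\phi_r)$, where $\eta$ is a cutoff function equal to $1$ near $K$. For small $\varepsilon$ we have $e\le r^2$, so $\gamma\|(e-w)^+\|^2\le c\varepsilon^2r^2$. Since $v\in H^1$, also $\|e\|_a^2\le c\varepsilon^2r^2$. By (2.2), $\int e\,dm\ge\varepsilon r^2(\int v\,dm-cr^2)$. For small fixed $\varepsilon$, (2.4) gives $E\ge cr^2$. ∎

### 2.3. A removability theorem

In one dimension, $w=\max(x,0)^3$ has a point mass as multiplier, and $I(r)\asymp r$. The next theorem says that no singular multiplier does better, in any of our dimensions.

**Theorem 2.4.** *If $\liminf_{r\to0}I(r)/r=0$, then $m\in L^2(\Omega)$.*

The idea is to run the $H^1$-estimate for a derivative of $v$ with a weight built from $v$ itself. The weight removes the contribution of $m$, and its concavity absorbs the resulting errors. Lemma 2.1 allows us to ignore the region where $v$ is negative.

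*Proof.* Let $r\to0$ along a sequence with $I(3r)=o(r)$.

*Step 1: $v$ is small near $K$.* By Lemma 2.1(i) and (iii),

$$
\tau:=\sup\{v^-(x):\varrho(x)\le2r\}=o(r).
$$

By (2.2), $v\le w*\Delta\phi_r+cr^2$. Since $w\ge0$, it follows that $\sup_{B_r(x)}v\le cr^{-2}w*\phi_{3r}(x)+cr^2$. Therefore

$$
S(r):=\int\sup_{B_r(x)}|v|\,dm(x)=o(r). \tag{2.11}
$$

*Step 2: the test function.* Let $\partial$ be one of $\pm\partial_i$, and put $q=\partial v$ and $q_r=q*\phi_r$. For $\lambda,M>0$ define

$$
T(t)=\min\big((t-\lambda)^+,M\big),\qquad\Phi(t)=\int_0^tT .
$$

Then

$$
\tfrac12T^2\le\Phi\le\min\big(\tfrac12((t-\lambda)^+)^2,\ M|t|\big).
$$

We write $T_r=T(q_r)$ and $\Phi_r=\Phi(q_r)$. Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near $K$. In the rest of the proof, $c$ is independent of $\lambda$, $M$ and of the parameters $\varrho_0$, $\varepsilon$ chosen below.

By Lemma 2.1(iii) there is $\varrho_0>0$ such that $\eta=1$ on $O=\{\varrho<\varrho_0\}$ and

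$$
|\nabla v|\le\lambda/2\ \text{ on }B_{\varrho(x)/2}(x)\qquad\text{whenever }0<\varrho(x)\le\varrho_0,\ v(x)\le0. \tag{2.12}
$$

If $x\in O$ and $T_r(x)>0$, then either $\varrho(x)\le2r$, or $v(x)>0$ by (2.12). In both cases $v(x)+\tau\ge0$.

Consider the compact set $Z=\{\varrho_0/2\le\varrho\le\varrho_0\}$. By (2.12), there is $\varepsilon_0>0$ with $v\ge\varepsilon_0$ on $Z\cap\{|\nabla v|\ge3\lambda/4\}$. Since $q_r\to q$ uniformly on $Z$, we have $v\ge\varepsilon_0$ on $Z\cap\{T_r>0\}$ for small $r$.

Fix $\varepsilon\in(0,\varepsilon_0)$ with $2\varepsilon\|f\|_\infty\le\lambda^2$, and set

$$
\theta=\Big(1-\frac{v+\tau}{\varepsilon}\Big)^+\mathbf 1_O,\qquad D=\{\theta>0\},\qquad\varphi=(\eta^2-\theta^2)T_r .
$$

The functions $\theta T_r$ and $\theta\Phi_r$ vanish on $Z$. Hence $\varphi$ and $\theta\Phi_r$ belong to $H_0^1(\Omega)$. Moreover $0\le\theta\le1$ wherever $T_r>0$, and $\nabla\theta=-\varepsilon^{-1}\mathbf 1_D\nabla v$ in $O$. Define

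$$
X_1=\int(\eta^2-\theta^2)|\nabla T_r|^2,\qquad X_2=\frac1{\varepsilon^2}\int_D|\nabla v|^2\Phi_r .
$$

Both are finite and nonnegative. From $T_r^2\le2\Phi_r\le q_r^2$ and $v\in H^1$ we get

$$
\|\nabla\varphi\|^2\le c(1+X_1+X_2). \tag{2.13}
$$

*Step 3: the energy estimate.* By (2.1), $\Delta q_r=\partial(m*\phi_r)+\partial(f*\phi_r)$. We test with $\varphi$ and use $T_r\nabla q_r=\nabla\Phi_r$:

$$
X_1-\int\Phi_r\,\Delta(\eta^2)+\frac2\varepsilon\int\theta\,\nabla v\cdot\nabla\Phi_r=-\int\varphi\,\partial(m*\phi_r)+\int(f*\phi_r)\,\partial\varphi. \tag{2.14}
$$

The second term on the left is bounded by $c$, and the last term on the right by $c\|\nabla\varphi\|$. In $O$ we have $|\varphi|\le2M(|v|+\tau)/\varepsilon$. Hence, by Step 1,

$$
\Big|\int\varphi\,\partial(m*\phi_r)\Big|\le\frac{cM}{\varepsilon}\,\frac{S(r)+\tau}{r}\to0 .
$$

For the remaining term we test (2.1) with $\theta\Phi_r$:

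$$
\frac2\varepsilon\int\theta\,\nabla v\cdot\nabla\Phi_r=2X_2+\frac2\varepsilon\int\nabla v\cdot\nabla(\theta\Phi_r)\ge2X_2-\frac2\varepsilon\int\Phi_r\,dm-\frac{2\|f\|_\infty}\varepsilon\int_D\Phi_r .
$$

Here $\int\Phi_r\,dm\le M\int|q_r|\,dm\le cMS(r)/r\to0$. Where $|\nabla v|\le\lambda$, we have $\Phi_r\le\frac12|q_r-q|^2$. By the choice of $\varepsilon$, it follows that

$$
\frac{2\|f\|_\infty}\varepsilon\int_D\Phi_r\le X_2+\frac{\|f\|_\infty}\varepsilon\|q_r-q\|_{L^2(O)}^2=X_2+o(1).
$$

Altogether, (2.14) gives $X_1+X_2\le c+c\|\nabla\varphi\|+o(1)$. With (2.13) we conclude that

$$
\limsup_{r\to0}\|\nabla\varphi\|\le c .
$$

*Step 4: passage to the limit.* As $r\to0$, $\varphi$ converges in $L^2$ to $(\eta^2-\theta_0^2)T(q)$, where $\theta_0=(1-v/\varepsilon)^+\mathbf 1_O$. We have $T(q)=0$ almost everywhere on $O\cap\{v\le0\}$. Outside $K$ this is (2.12). On $K$ it holds because $v\ge0$ there and $\nabla v=0$ almost everywhere on $\{v=0\}$.

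Thus $\theta_0^2T(q)\to0$ in $L^2$ as $\varepsilon\to0$, and $\|\nabla(\eta^2T(q))\|\le c$. Letting $M\to\infty$ and $\lambda\to0$ gives $\eta^2q^+\in H^1$. This holds for every choice of $\partial$, so $v\in H^2$ near $K$. By (2.1), $m\in L^2$. ∎

### 2.4. Multipliers that are functions

We call the problem *exceptional* if $m$ is absolutely continuous.

**Proposition 2.5.** *If $m$ is absolutely continuous, then $m=-b\,\mathbf 1_U$, where $U$ is a union of connected components of $\{b<0\}$ and $\overline U\subset\mathcal A$. Moreover, $\|e_\gamma\|_a\le c\gamma^{-1}$.*

*Proof.* If the Laplacian of a function is a measure, its absolutely continuous part vanishes almost everywhere on each level set of the function. This is [1, Theorem 1.1], and it is elementary for $d=1$. Applied to $w$ and then to $v$, it gives $v=0$ and $m+f=0$ almost everywhere on $\mathcal A$. Hence

$$
m=-b\,\mathbf 1_{\mathcal A},\qquad\Delta v=f\,\mathbf 1_{\Omega\setminus\mathcal A}.
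$$

In particular $v$ is continuous and vanishes on $K$.

Let $x\in U:=K\cap\{b<0\}$. Near $x$ we have $f<0$, so $v$ is superharmonic there. By (2.3), $w*\phi_r(x)=r^2\chi_r*v(x)\le0$. Thus $w=0$, and $m=-b>0$, in a neighbourhood of $x$. So $U$ is open and relatively closed in $\{b<0\}$, and the first claim follows.

Next we show that, near $\overline U$,

$$
b(x)\ge-c\operatorname{dist}(x,U)^2\qquad\text{for }x\notin U. \tag{2.15}
$$

Let $x'\in\partial U$ be a point nearest to $x$. Then $b(x')=0$. Suppose that $\nabla b(x')\cdot(x-x')<0$. Then $\{b<0\}$ is connected near $x'$, and hence contained in $U$ there. It also contains an initial piece of the segment from $x'$ to $x$, which contradicts the choice of $x'$. So $\nabla b(x')\cdot(x-x')\ge0$, and Taylor's formula gives (2.15).

Let $\tilde\varrho$ be the regularized distance to $\overline U$ [16, Chapter VI, §2]. It is comparable to the distance, and $\tilde\varrho^2\in C^{1,1}$. For large $C$ and a suitable cutoff function $\eta$, the function $\xi=\eta(b+C\tilde\varrho^2)\in Y$ equals $b$ in $U$ and is nonnegative elsewhere. Therefore $\tilde y=y_*-\xi/\gamma$ satisfies $\gamma(\tilde y-\psi)^+=m$. It solves the equation for $y_\gamma$ up to the residual $-a(\xi,\cdot)/\gamma$. By monotonicity, $\|y_\gamma-\tilde y\|_a\le\|\xi\|_a/\gamma$. ∎

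**Remark 2.6.** The problem cannot be exceptional unless some component of $\{b<0\}$ has compact closure in $\Omega$. If $\psi$ is constant and $y_d>\psi$, then $\{b<0\}=\Omega$, and there is no such component.

**Proposition 2.7.** *For fixed $\Omega$ and $\psi$, the exceptional targets form a meagre subset of $C^2(\overline\Omega)$.*

*Proof.* For a ball $B\Subset\Omega$, let $F_B$ be the closed set of targets for which $m\le|b|\,dx$ and $w=0$ on $B$. By Proposition 2.5, countably many of these sets cover the exceptional targets. Suppose that $F_B$ has an interior point $y_d$. By Sard's theorem we may assume that $b$ is smooth and has $0$ as a regular value.

Choose $x_0$ with $w(x_0)>0$ and $b(x_0)\ne0$. The Green function $G$ of $a$ is continuous and symmetric, and $G(x_0,\cdot)$ is positive at $x_0$ and analytic elsewhere. So it does not vanish identically on $B$. Hence there is a smooth $g$, supported in a small neighbourhood of $x_0$, such that the solution $\xi\in Y$ of $a(\xi,\cdot)=(g,\cdot)$ does not vanish identically on $B$.

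For small $t$, the targets $y_d+tg$ lie in $F_B$ and have the same set $\{b<0\}$. Their active sets lie in a fixed compact set that avoids $\operatorname{supp}g$ and meets only finitely many components of $\{b<0\}$. By Proposition 2.5, two of them have the same multiplier. Their states differ by a nonzero multiple of $\xi$, yet both equal $\psi$ on $B$. This is a contradiction. ∎

### 2.5. The gap

**Theorem 2.8.** *Under the assumptions of Section 1, exactly one of the following holds.*

(i) *The problem is exceptional, $m$ is the function in Proposition 2.5, and*

$$
E(\gamma)\asymp\|y_\gamma^+\|_\infty\asymp\|u_\gamma-u_*\|\asymp\gamma^{-1}.
$$

(ii) *The multiplier has a nonzero singular part, $\delta\le d-1$, $u_*\notin H^{3/2}_{\rm loc}(\Omega)$, and*

$$
\limsup_{\gamma\to\infty}\gamma^{3/4}E(\gamma)>0,\qquad\limsup_{\gamma\to\infty}\gamma^{3/4}\|y_\gamma^+\|_\infty>0 .
$$

*In particular, $1/2\le s_\infty\le s_V\le3/4$ in case (ii).*

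*Proof.* In the exceptional case, combine Proposition 2.5 with (2.6) and with the bound $E\ge c\gamma^{-1}$ from (2.9).

Now let $m$ have a singular part. We claim that

$$
\limsup_{r\to0}rN(r)>0. \tag{2.16}
$$

If the contact is flat, Theorem 2.4 and (2.7) give

$$
\int_0^rtN(t)\,dt\ge cr\qquad\text{for all small }r, \tag{2.17}
$$

which implies (2.16). If it is curved, Proposition 2.3 and the boundedness of $I(r)$ and $r^2N(r)$ give

$$
c\gamma^{-2/3}\le E(\gamma)\le c'\big(r^2+\gamma^{-1}N(r)\big). \tag{2.18}
$$

Taking $r=\varepsilon\gamma^{-1/3}$ with a small fixed $\varepsilon$ shows that $N(r)\ge c/r$.

From (2.16) we get $\delta\le d-1$. The two lower bounds follow from (2.9) and (2.6), and Lemma 2.2 gives $s_\infty\ge1/2$. Finally, $u_*\in H^{3/2}_{\rm loc}$ would imply $m\in H^{-1/2}(\mathbb R^d)$. Plancherel's theorem and dominated convergence would then give $r\|m*\phi_r\|^2\to0$, contrary to (2.16). ∎

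### 2.6. Refined results

**Theorem 2.9.** *Let the problem be nonexceptional. Then $k:=d-\delta$ lies in $[1,2]$, and the following hold.*

(i) *If the contact is flat, then $s_V=2s_u=1-k/4$.*

(ii) *If the contact is curved, then $2/(2+k)\le s_V\le2/3$ and $s_V/2\le s_u\le1/2$.*

*In both cases $1/4\le s_u\le1/2$.*

*Proof.* Theorem 2.8 gives $k\ge1$, and $r^2N(r)\le c$ gives $k\le2$. In the flat case, (2.7)–(2.9) with $r=\gamma^{-1/4}$ yield

$$
c\,r^4N(r)\le E(\gamma)\le c'r^2\int_0^rtN(t)\,dt. \tag{2.19}
$$

Hence $s_V=1-k/4$. In the curved case the bounds on $s_V$ follow from (2.18) with $r=\gamma^{-1/(2+k)}$. In both cases $s_u\ge s_V/2$ by (2.6).

Let $\beta=1/4$ in the flat case and $\beta=1/(2+k)$ in the curved case. Then $s_V\ge1-k\beta$. Suppose that $2s_u>(4-k)\beta$, and take $r=\gamma^{-\beta-\varepsilon}$ in (2.10), with $\varepsilon>0$ small. We obtain $N(r)=O(\gamma^{k\beta+\varepsilon'})$ for every $\varepsilon'>0$. For $\varepsilon'<k\varepsilon$ this means $N(r)=O(r^{-k'})$ with $k'<k$, contradicting the definition of $\delta$. Thus $2s_u\le(4-k)\beta$. The right-hand side equals $s_V$ in the flat case and is at most $1$ in the curved case. ∎

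**Corollary 2.10.** *Let the problem be nonexceptional, and suppose that $N(r)\le c/r$. Then, for all large $\gamma$,*

$$
\begin{aligned}
&E(\gamma)\asymp\gamma^{-3/4}\ \text{ and }\ \|u_\gamma-u_*\|\asymp\gamma^{-3/8}&&\text{if the contact is flat},\\
&E(\gamma)\asymp\gamma^{-2/3}&&\text{if it is curved}.
\end{aligned}
$$

*For $d=1$ the hypothesis on $N$ always holds, and also $\|y_\gamma^+\|_\infty\asymp E(\gamma)$.*

*Proof.* The curved case follows from (2.18). In the flat case, split the integral in (2.17) at $\varepsilon r$. The first part is at most $c\varepsilon r$, and the second at most $c(\varepsilon)r^2N(r)$. So $N(r)\asymp1/r$, and (2.19) gives $E\asymp\gamma^{-3/4}$. The upper bound for the control is (2.6). The lower bound follows from (2.10) with $r=\varepsilon\gamma^{-1/4}$ and a small fixed $\varepsilon$.

Let $d=1$. Then $N(r)\le m(\Omega)^2/r$. By [13, Lemma 2.1 and Corollary 2.6], $m_\gamma$ is bounded in $L^1$ and $\|y_\gamma^+\|_\infty\le c\gamma^{-2/3}$. In view of (2.6), it remains to prove that $h:=\|y_\gamma^+\|_\infty\le c\ell^3$ in the flat case, where $\ell=\gamma^{-1/4}$.

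The functions $v_\gamma=(\psi-y_\gamma)''$ and $v$ are uniformly Lipschitz continuous, and $\|v_\gamma-v\|\le c\ell^{3/2}$. Hence $\|v_\gamma-v\|_\infty\le c\ell$. Also $v=0$ on $K$. Let $y_\gamma^+(x)=h>0$. For large $\gamma$, the point $x$ lies in a fixed compact subset of $\Omega$. Put $R=\max(\ell,\operatorname{dist}(x,K\cup\partial\Omega))$.

Then $|v_\gamma|\le cR$ on $B_R(x)$. So $y_\gamma^+\ge h/2$ on $B_t(x)$, with $t=c\min(R,\sqrt{h/R})\le R/2$. On the other hand,

$$
\int_{B_{R/2}(x)}m_\gamma\le c(\ell/R)^{3/2}.
$$

For $R=\ell$ this is the $L^1$-bound. For $R>\ell$ it follows by inserting a cutoff function for $B_R(x)$ in (2.5). Thus $\gamma ht\le c(\ell/R)^{3/2}$, and either value of $t$ gives $h\le c\ell^3$. ∎

**Remark 2.11.** The bound $N(r)\le c/r$ holds if $m$ is the sum of an $L^2$-function and $L^2$-densities on finitely many Lipschitz hypersurfaces. The contact is flat if $\mathcal A$ has positive upper Lebesgue density at $m$-almost every point. Indeed, $v=0$ almost everywhere on $\mathcal A$, and $v$ is approximately continuous, being upper semicontinuous and the limit of its averages.

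For $d=1$, Corollary 2.10 removes from [13, Theorem 2.16] the loss of $\varepsilon$, and replaces its hypothesis on the supports of the $y_\gamma^+$ by flatness of the limit. For $d=2,3$ it gives the order $3/4$ for $E$, in the situation left open in [13, Remark 2.17], provided that $N(r)\le c/r$.

## 3. Examples with prescribed rates

Let $\Omega$ and $\psi$ be given. Suppose that $0\le w\in H^2(\Omega)$ equals $\psi$ near $\partial\Omega$ and satisfies

$$
\Delta^2w+w=m+b,\qquad b\in C^\infty(\overline\Omega), \tag{3.1}
$$

with a measure $m\ge0$ supported in $\{w=0\}$. Then $y_*=\psi-w$ satisfies (1.3) for the smooth target $y_d=\Delta^2\psi+\psi-b$. It therefore suffices to construct $w$. Choosing $w$ and $m\ne0$ smooth gives exceptional problems in every dimension.

### 3.1. Examples in 1d

Let $0\in\Omega$. Near $0$, solve $w''''+w=\delta_0$ with $w(0)=w'(0)=w'''(0^-)=0$ and $w''(0)\in\{0,1\}$. The solution is nonnegative near $0$, and we continue it smoothly as required. The contact is flat for $w''(0)=0$ and curved for $w''(0)=1$. By Corollary 2.10, the orders are $s_V=3/4$ and $s_V=2/3$. These are the two values observed in [13, Section 3.1].

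### 3.2. Examples in 2d and 3d

We place the multiplier on a sequence of small circles, or of thin tori. For $d=2$, let $z$ be a complex coordinate centred at a point of $\Omega$, and put $\omega=1$, $p=0$. For $d=3$, take cylindrical coordinates in which a circle $\{R=R_0,\ x_3=0\}$ lies in $\Omega$. Put $z=R-R_0+ix_3$, $\omega=R^{-1/2}$ and $p=1/(4R^2)$. In both cases, for functions $W$ of $z$,

$$
\Delta(\omega W)=\omega PW,\qquad P=4\partial_z\partial_{\bar z}+p .
$$

The building block comes from the classical complex Riemann function [17].

**Lemma 3.1.** *There is $r_0>0$ with the following property. Let $|z_0|\le r_0$ and $0<\rho<r_0$, and write $r=|z-z_0|$. There is a real $C^2$-function $W$ on $\{r<r_0\}$ that vanishes for $r\le\rho$, is positive for $r>\rho$, and satisfies*

$$
P^2W+W=\rho^{-1}\mathcal H^1|_{\{r=\rho\}} .
$$

*Moreover, $|PW|\le c\log(2r/\rho)$ for $r>\rho$, and $|\nabla^jW|\le c_jr^{-j}\log(2r/\rho)$ for $r\ge2\rho$ and all $j\ge0$. The constants do not depend on $z_0$ or $\rho$.*

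*Proof.* Move $z_0$ to the origin, and extend $p$ holomorphically by replacing $\bar z$ with an independent variable $\zeta$. For small $r_0$, Picard iteration solves

$$
G_\pm(z,\zeta;t,\tau)=1+\frac14\int_t^z\!\!\int_\tau^\zeta\big(\pm i-p(z',\zeta')\big)\,G_\pm(z',\zeta';t,\tau)\,d\zeta'\,dz'
$$

for all four arguments of modulus less than $2r_0$. The solutions are holomorphic, with $G_\pm=1+O(r_0^2)$. Subtracting the two equations gives

$$
G_+-G_-=\tfrac i2(z-t)(\zeta-\tau)\big(1+O(r_0^2)\big). \tag{3.2}
$$

For $z\zeta$ in the right half-plane define

$$
h_\pm(z,\zeta)=\frac12\int_{\rho^2/\zeta}^zG_\pm(z,\zeta;t,\rho^2/t)\,\frac{dt}t ,
$$

where $\log t$ moves linearly by the principal value of $\log(z\zeta/\rho^2)$. We have $G_\pm=1$ when $z=t$ or $\zeta=\tau$. Differentiation therefore gives $(4\partial_z\partial_\zeta+p)h_\pm=\pm ih_\pm$. It also shows that, for $\zeta=\bar z$ and $r=\rho$, we have $h_\pm=0$ and $\partial_rh_\pm=1/\rho$.

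For $r>\rho$ and $\zeta=\bar z$ put $W=\operatorname{Re}\frac{h_+-h_-}{2i}$, and extend $W$ by zero. For $r>\rho$ we then have $PW=\operatorname{Re}\frac{h_++h_-}2$ and $P^2W=-W$. The path of integration is radial, so (3.2) gives

$$
W=\frac18\int_{\rho^2/r}^r(r-t)\Big(r-\frac{\rho^2}t\Big)\big(1+O(r_0^2)\big)\frac{dt}t .
$$

Hence $W$ is positive for $r>\rho$ and vanishes to third order at $r=\rho$. The function $PW$ is continuous, and its normal derivative jumps by $1/\rho$ across the circle. This proves the equation. The bounds follow from $|h_\pm|\le c|\log(z\zeta/\rho^2)|$ and Cauchy's estimates on polydiscs of radius $r/2$. ∎

**Theorem 3.2.** *Fix $\Omega$, $\psi$ and $\alpha$. As $y_d$ ranges over the targets in $C^\infty(\overline\Omega)$ with nonzero multiplier, the set of values of $s_V$ is exactly*

$$
\{\tfrac23,\tfrac34,1\}\ \text{ for }d=1,\qquad[\tfrac12,\tfrac34]\cup\{1\}\ \text{ for }d=2,3 .
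$$

*For $d=2,3$, all values in $[1/2,3/4]$ are attained by problems with one and the same active set, and with $s_u=s_V/2$.*

*Proof.* Theorem 2.8 and Corollary 2.10 exclude all other values. The value $1$ and the case $d=1$ were treated above.

Let $d\ge2$ and $\vartheta\in[0,1]$. For $n\ge n_0$, with $n_0$ large, put

$$
z_n=\frac{r_0}n,\qquad r_n=\frac{r_0}{8n^2},\qquad\rho_n=2^{-n},\qquad a_n=e^{-\sqrt n}\rho_n^{\vartheta/2}.
$$

The discs $\{|z-z_n|\le r_n\}$ are disjoint. Let $W_n$ be the function of Lemma 3.1 for $z_n$ and $\rho_n$. Let $\eta_n\ge0$ be a rescaled cutoff function, supported in the $n$th disc and equal to $1$ for $|z-z_n|\le r_n/2$. Choose a smooth $w_0\ge0$ that equals $\psi$ near $\partial\Omega$ and vanishes for $|z|\le r_0$. Define

$$
w=w_0+\sum_na_n\eta_n\omega W_n,\qquad m=\sum_na_n\sigma_n,
$$

where $\sigma_n$ is $\omega/\rho_n$ times surface measure on $\{|z-z_n|=\rho_n\}\subset\mathbb R^d$.

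The $H^2$-norm of $\eta_n\omega W_n$ grows at most polynomially in $n$. So does every $C^j$-norm of $(\Delta^2+1)(\eta_n\omega W_n)-\sigma_n$, which is supported where $\eta_n$ is not locally constant. Since $a_n\le e^{-\sqrt n}$, we obtain $w\in H^2$ and (3.1). The set $\{w=0\}$ does not depend on $\vartheta$. The contact is flat, because $\Delta w=0$ on $\operatorname{supp}\sigma_n$.

On the support of $\sigma_n$ we have $\sigma_n(B_r(x))\asymp r^{d-2}\min(1,r/\rho_n)$, and the total mass of $\sigma_n$ is comparable to $1$. Hence

$$
\|\sigma_n*\phi_r\|^2\asymp r^{-2}\min(1,r/\rho_n)\le r^{\vartheta-2}\rho_n^{-\vartheta}.
$$

The triangle inequality gives $N(r)\le cr^{\vartheta-2}$. The $n$th term alone gives $N(\rho_n)\ge ce^{-2\sqrt n}\rho_n^{\vartheta-2}$. Thus $\delta=d-2+\vartheta$, and Theorem 2.9 yields $s_V=2s_u=(2+\vartheta)/4$. ∎

## 4. Conclusion

For the model problem with smooth data and nonzero multiplier, the order $3/4$ is a barrier. Beyond it lie only the exceptional problems, for which the order jumps to $1$. In particular, the value $0.75$ computed in [13, Section 3.2] is the largest that a problem with constant bound and $y_d>\psi$ can have. For such data, an order that stays above $3/4$ as $\gamma\to\infty$ must come from the discretization. Below the barrier, for flat contact, the correlation dimension of the multiplier determines the orders of both the optimal value and the control.

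Three points are not settled here. First, the lower bound $c\gamma^{-3/4}$ is proved for all large $\gamma$ when the contact is curved or $N(r)\le c/r$, but in general only along a sequence. Second, for curved contact with $\delta<d-1$ we have bounds for $s_V$ and no formula. Third, for $d=2,3$ we have shown that $s_\infty$ lies in $[1/2,3/4]\cup\{1\}$, but not that it takes every value in this set.
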